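# How Many Honest Men Does Deferred Acceptance Need? Stable Equilibria of Accomplice Games in Random Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the accomplice manipulation game of Hosseini, Lisowski and Pathak, some men may misreport to the Deferred Acceptance (DA) algorithm in order to help women, and the other $h$ men are honest. We ask how much of the proposers' advantage the honest men preserve in equilibrium. We consider $n$ men and $n$ women with uniformly random complete lists, where the honest men are fixed in advance. For every $h$, with high probability, the women's average ranks in the pure Nash equilibria with stable outcomes asymptotically fill the interval from $\max\{\ln n,\,h/\ln n\}$ to $n/\ln n$, and go no further. (All equilibria have stable outcomes if each strategic man may help every woman.) The women-optimal stable matching ceases to be an equilibrium outcome at the sharp threshold $h=\ln^2 n$. In contrast, the equilibria found by the known push-up dynamics change both sides' average ranks by a vanishing fraction. The net welfare loss seen in simulations of these dynamics has vanishing probability in large markets.

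## 1 Introduction

Clearinghouses for schools and residency programs must decide which side of the market proposes, and in a balanced market this decision matters a great deal. With $n$ agents per side and uniformly random preferences, DA (Gale and Shapley, 1962) gives the proposers (men) partners of average rank about $\ln n$. The other side (women) receives average rank about $n/\ln n$. In the women-optimal stable matching the two numbers are exchanged (Pittel, 1989).

A man cannot improve his own match by lying, but he can sometimes improve a woman's match at no cost to himself. Hosseini, Lisowski and Pathak (2025) turned such manipulations into a game among many accomplices. They showed that a process called the *push-up dynamics* always finds a pure Nash equilibrium (NE), and they simulated the welfare of the equilibria it finds.

The game has other equilibria, and it allows any subset of the men to be strategic. This suggests a question: *if only $h$ men are certain to tell the truth, how far can an equilibrium move the market toward the women?*

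**Our Results and Techniques.** We study uniformly random balanced markets in which the honest men are fixed before the preferences are drawn. The following statements hold with high probability.

- The women's average ranks in the equilibria with stable outcomes asymptotically fill the interval $[\max\{\ln n,h/\ln n\},\,n/\ln n]$, whoever the beneficiaries are (Theorem 2). In particular, a fixed fraction $\alpha<1$ of accomplices can cut the women's average rank by the fraction $\alpha$, and asymptotically no more. In this linear regime, the equilibria can be chosen so that no man can gain for himself either.
- If $h\le(1-\varepsilon)\ln^2 n$, every stable matching is an equilibrium outcome. If $h\ge(1+\varepsilon)\ln^2 n$, the other men cannot produce the women-optimal stable matching, even by coordinating (Theorem 3).
- The push-up dynamics ends at the men's end of the interval, even if all men are strategic (Corollary 2). Still, the women's total gain is at least $n^{1/3}$ times the men's total loss (Theorem 4). The simulations of Hosseini et al. (2025), which have $n\le50$, show the opposite sign.

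These results turn on one obstruction. Some woman receives a single proposal, so the honest men's proposals must miss a woman, or nearly so. We show that this is asymptotically the only obstruction. Our equilibria route every attempted manipulation to such a woman, where DA stops before anyone is helped (Theorem 1).

**Related Literature.** Accomplice manipulation was introduced by Bendlin and Hosseini (2019) and analyzed by Hosseini, Umar and Vaish (2021). We know of no earlier asymptotic result on the equilibria of the resulting game.

The closest asymptotic results concern women who truncate their lists. One such woman brings the women's expected average rank down to about $\ln^2n$ (Kupfer, 2020, 2026). To force the women-optimal matching, $(\frac12+o(1))\ln n$ well-chosen women suffice in expectation, whereas a random coalition needs $n-o(n)$ members (Ndiaye, Norin and Vetta, 2021).

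Several of our tools have precedents. Backup forests adapt the suitor graphs used for manipulation by women (Kobayashi and Matsui, 2010; Shen, Deng and Tang, 2021). The woman with a single proposal is classical (Gale and Sotomayor, 1985), and Ortega et al. (2026) count such agents under truthful reports. Our first-moment estimates follow Knuth (1976) and Pittel (1989, 1992). In particular, the relation $r_Mr_W\sim n$ below and the use of Knuth's integral for rotations are due to Pittel. Exponential approximations valid for all stable matchings also appear in Ashlagi, Braverman and Zhao (2023).

## 2 Preliminaries

**Stable Matching.** There are sets $M$ of men and $W$ of women, with $|M|=|W|=n$. Each agent $i$ has a strict complete list $\succ_i$. In a matching $\mu$, man $m$ *envies* woman $w$ if $w\succ_m\mu(m)$. The matching is *stable* if each woman prefers her partner to all men who envy her. Envy, stability and ranks refer to the true lists unless we say otherwise.

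We write $r_M(\mu)$ and $r_W(\mu)$ for the average ranks that men and women give their partners, with rank 1 the best. The men-optimal and women-optimal stable matchings are $\mu_M$ and $\mu_W$. Each is the worst stable matching for the other side.

**Proposition 1** (Gale and Shapley, 1962; McVitie and Wilson, 1971; Dubins and Freedman, 1981). *The set of proposals made in DA does not depend on their order, and DA returns the men-optimal stable matching of the reported lists. This remains true with truncated lists or unequal sides. Moreover, DA is strategyproof for the men.*

We always run DA one proposal at a time.

**Rotations.** A *rotation exposed in* a stable matching $\mu$ is a cyclic sequence of $k\ge2$ men $m_1,\dots,m_k$ such that $\mu(m_{i+1})$ is the first woman below $\mu(m_i)$ on $m_i$'s list who prefers $m_i$ to her partner. *Eliminating* it, by matching each $m_i$ to $\mu(m_{i+1})$, gives another stable matching. Every stable matching that all women weakly prefer to $\mu$ is reached from $\mu$ by a sequence of eliminations (Gusfield and Irving, 1989).

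**Accomplice Manipulation Game.** The game is given by a set $P\subseteq M\times W$ of strategic pairs. The men who occur in $P$ are *strategic* and form the set $A$. The men in $H=M\setminus A$ are *honest*, and $h=|H|$. A strategy profile $\mathbf p$ gives a complete list for each strategic man, and all other agents report truthfully.

A profile is an NE if there is no $(m,w)\in P$ such that $m$ can change his list so that $w$ is strictly better off and he is weakly better off. We call an NE *stable* if its outcome is stable. We call it *regret-free* if no strategic man can obtain a strictly better partner by changing his list.

**Push-up Dynamics.** In a push-up, a man moves some women from below his current partner to above her and keeps the remaining women in order. A push-up dynamic starts from the truthful profile. While possible, some pair $(m,w)\in P$ performs a push-up that helps $w$ and does not hurt $m$.

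**Proposition 2** (Hosseini et al., 2025, Lemma 1 and Theorems 1 and 2). *Every push-up dynamic ends at a stable NE. At this NE, each man reports every woman he envies above his partner.*

This NE is regret-free, because by strategyproofness no deviation moves a man up his reported list.

**Random Markets.** In a *random market* all $2n$ lists are independent and uniform. We write w.h.p. for "with probability tending to 1 as $n\to\infty$". The notation $a\sim b$ means $a=(1+o(1))b$, where the error is bounded by a deterministic sequence that does not depend on the matching. By Pittel (1989), w.h.p. $r_W(\mu_M)\sim n/\ln n$ and $r_W(\mu_W)\sim\ln n$.

## 3 Equilibria of Accomplice Manipulation Games

In this section the preferences are arbitrary. We begin with two necessary conditions. The first is a case of Theorem 2(ii) of Hosseini et al. (2025).

**Proposition 3.** *If $P=A\times W$, then every NE is stable.*

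*Proof.* An honest man has been rejected by every woman he envies, so he is in no blocking pair. Suppose that a strategic man $m$ blocks the outcome $\mu$ with $w$, and let him move $w$ to the top of his report. Strategyproofness, applied to both his old and his new list, shows that he obtains $w$ or $\mu(m)$. Woman $w$ obtains $m$ or someone better. So the profile was not an NE. ∎

**Lemma 1.** *In the outcome of any strategy profile, some woman is envied by no honest man. In the outcome of a push-up dynamic, some woman is envied by no man.*

*Proof.* DA stops when the last woman receives her first proposal, so only her partner proposes to her. An honest man proposes to every woman he envies. By Proposition 2, so does every man at the end of a push-up dynamic. ∎

**Example 1** (An NE that push-ups cannot reach). Let $P=M\times W$, with the following lists.

$$m_1: w_1\succ w_2\qquad m_2: w_2\succ w_1\qquad w_1: m_2\succ m_1\qquad w_2: m_1\succ m_2$$

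If both men reverse their lists, the outcome is $\mu_W$. A man who returns to the truth is rejected by his favorite and keeps his partner, so this is a regret-free NE. Both women are envied, so no push-up dynamic reaches this outcome.

We now turn to a sufficient condition.

**Definition 1** (Backup Forest). A *backup forest* for a stable matching $\mu$ consists of a set $Z\subseteq W$ of *roots* and a man $\beta(w)$ for each $w\notin Z$, with the following properties.

1. Each root is matched to a strategic man and is envied by no honest man.
2. For $w\notin Z$, the man $\beta(w)$ is strategic or envies $w$. Also, $\mu(w)\succ_w\beta(w)$, and $\beta(w)\succeq_w m$ for every honest $m$ who envies $w$.
3. From any woman, iterating $w\mapsto\mu(\beta(w))$ leads to a root.

The *path* of a man $m$ is the sequence $\mu(m)=w_0,w_1,\dots,w_l\in Z$ obtained in this way, and $w_l$ is *his root*. The forest is *strong* if $\beta(w)\succeq_w m$ for every $w\notin Z$ and every man $m$ who envies her, and no strategic man envies his own root.

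Call a stable matching $\mu$ *saturated* if no other stable matching agrees with $\mu$ on $A$ and is weakly better for all women. Any stable matching can be replaced by a saturated one that agrees with it on $A$.

**Theorem 1** (Construction of an NE). *Let $\mu$ be a saturated stable matching with a backup forest. Then $\mu$ is the outcome of a profile at which no strategic man can help any woman without hurting himself. This profile is an NE, and it is regret-free if the forest is strong.*

*Proof.* Arrange the roots in a cycle $z_1,\dots,z_k$. In the profile $\mathbf p$, each strategic man $m$ lists, in this order:

- the women $w$ with $\beta(w)=m$;
- his partner $\mu(m)$;
- the roots other than $\mu(m)$ in cyclic order, starting at $z_{i+1}$ if $\mu(m)=z_i$, and at $z_1$ if $\mu(m)\notin Z$;
- everyone else.

The construction has the following property.

$(*)$ If a man $a$ reports $w$ above $\mu(a)$, then $w\notin Z$ and $\beta(w)\succeq_w a$. Moreover, for each $w\notin Z$, the man $\beta(w)$ reports $w$ above his $\mu$-partner.

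In particular, $\mu$ is stable for $\mathbf p$.

*Step 1: the outcome is $\mu$.* Let $\nu=\mathrm{DA}(\mathbf p)$, and let $D$ be the set of women whose partners in $\nu$ and $\mu$ differ. Take $w\in D$. By men-optimality, $\nu(w)$ reports $w$ above his $\mu$-partner, so $w\notin Z$ and $\beta(w)\succeq_w\nu(w)$. If $\beta(w)$ kept his $\mu$-partner in $\nu$, then $(\beta(w),w)$ would block $\nu$ under $\mathbf p$. Hence $\mu(\beta(w))\in D$. Since $D$ contains no root, property 3 forces $D=\emptyset$.

*Step 2: whatever a strategic man $m$ reports against $\mathbf p_{-m}$, his root rejects nobody.* Let $w_0,\dots,w_l$ be his path. Remove $m$, match $w_i$ to $\beta(w_i)$ for $i<l$, leave $w_l$ single, and keep the other pairs of $\mu$. By $(*)$, this matching is stable for $\mathbf p$ in the market without $m$, and no man reports $w_l$ above his partner in it. So DA without $m$ makes no proposal to $w_l$ and matches all other women. When $m$ enters last, the run stops at the first proposal to $w_l$.

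*Step 3: no manipulation succeeds.* Suppose that $m$ deviates and obtains an outcome $\nu$ with $\nu(m)\succeq_m\mu(m)$. Suppose also that $W^+=\{w:\nu(w)\succ_w\mu(w)\}$ is nonempty, and put $M^+=\nu(W^+)$.

Since $\mu$ is stable, $m\notin M^+$. Since $\mu$ is stable for $\mathbf p$, each $a\in M^+$ reports $\mu(a)$ above $\nu(a)$. Thus $\mu(a)$ rejected $a$ and belongs to $W^+$. By counting, $\mu(M^+)=W^+$.

Assume first that $M^+\subseteq H$. Let $\lambda$ agree with $\nu$ on $M^+\cup W^+$ and with $\mu$ elsewhere, so that each woman has the better of her two partners. A man in $M^+$ who envies $w$ in $\lambda$ was rejected by her. Any other man who envies $w$ in $\lambda$ also envies her in $\mu$. In both cases she prefers $\lambda(w)$ to him. So $\lambda$ is stable, which contradicts saturation.

Hence $M^+$ contains strategic men, whom we call *displaced*. We make three observations.

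- A displaced man $a$ proposes to a root. Indeed, either $\mu(a)$ is a root, or he turns to $z_1$ after she rejects him.
- A root $z$ who receives a proposal from a displaced man rejects a displaced man. Indeed, if she keeps him, then $z\in W^+$, so $\mu(z)$ is displaced and was rejected by her.
- A displaced man rejected by $z_i$ proposes at some time to $z_{i+1}$, with indices modulo $k$. Indeed, the roots are consecutive on his list and appear in cyclic order.

Therefore every root rejects someone, which contradicts Step 2.

*Step 4: strong forests.* By strategyproofness, it suffices to show that a strategic man $m$ obtains $\mu(m)$ when he alone switches to the truth. The matching $\mu$ is stable for the new profile. Define $\nu$ and $D$ for this profile as in Step 1, and let $w_0,\dots,w_l$ be the path of $m$.

Since the forest is strong, the first part of $(*)$ still holds for the women on this path. The second part also holds for them, because the path never returns to $w_0$, so $\beta(w_i)\ne m$. As in Step 1, $w_l\notin D$, and $w_i\in D$ implies $w_{i+1}\in D$. Hence $w_0\notin D$. ∎

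Taking $Z=W$ gives the following.

**Corollary 1.** *If all men are strategic, every stable matching is the outcome of a regret-free NE.*

## 4 Accomplice Manipulation Games in Random Markets

From now on the market is random. The set $H$, of any size $h=h(n)$, is fixed before the preferences are drawn. The set $P$ is arbitrary, provided that its set of men is $A=M\setminus H$. Put
$$L=\max\{\ln n,\ h/\ln n\}.$$

**Theorem 2** (Welfare Range of Stable NE). *For every fixed $\varepsilon\in(0,1)$, the following hold w.h.p.*

1. *Every stable matching that is the outcome of a strategy profile, and in particular of an NE, satisfies*
$$(1-\varepsilon)L\le r_W\le(1+\varepsilon)\frac n{\ln n}\qquad\text{and}\qquad r_Mr_W\sim n.$$
2. *For every $\rho\in[L,\,n/\ln n]$, some stable NE has $|r_W-\rho|\le\varepsilon\rho$.*
3. *If $h\ge\delta n$ for a fixed $\delta>0$, the equilibria in part 2 can be chosen regret-free.*

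**Theorem 3** (Threshold for the Number of Honest Men). *Fix $\varepsilon\in(0,1)$. If $h\le(1-\varepsilon)\ln^2n$, then w.h.p. every stable matching is the outcome of an NE. If $h\ge(1+\varepsilon)\ln^2n$, then w.h.p. $\mu_W$ is not the outcome of any strategy profile.*

By Proposition 3, Theorem 2 describes all equilibria when $P=A\times W$. To prove both theorems, we find the point in the stable lattice at which the honest men come to envy every woman. We then show that backup forests exist almost up to that point.

### 4.1 Properties of Random Stable Matchings

Generate the lists from independent uniform variables $X_{mw},Y_{mw}\in[0,1]$. Man $m$ prefers smaller $X_{mw}$, and woman $w$ prefers smaller $Y_{mw}$. For a matching $\mu$ and a set $B\subseteq M$, write
$$x_m=X_{m\mu(m)},\quad y_w=Y_{\mu(w)w},\quad s=\sum_m x_m,\quad t=\sum_w y_w,\quad s_B=\sum_{m\in B}x_m.$$

We use two distributions. The *conditional law* is the law of the market given $x$, $y$ and the stability of $\mu$. Under it, the points $(X_{mw},Y_{mw})$ with $w\ne\mu(m)$ are independent and uniform on $[0,1]^2\setminus([0,x_m)\times[0,y_w))$. In particular,
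$$\Pr[m\text{ envies }w]=\frac{x_m(1-y_w)}{1-x_my_w}\le x_m.\tag{1}$$
Under the *exponential law*, $x$ is fixed and the $y_w$ are independent exponential variables with rates $s-x_{\mu(w)}\in[s-1,s]$. The roles of the two sides can be exchanged.

The next four lemmas are proved in Appendix A.

**Lemma 2.** *W.h.p. every stable matching has $s,t\ge2$. Suppose that an event concerning $\mu$ has probability at most $q$ under the conditional law, for all $\mu,x,y$ with $s\ge2$. Then the expected number of stable matchings with $s\ge2$ for which it occurs is at most $e^2qn\ln n$. For events determined by $x$ and $y$, the same holds with the exponential law.*

We therefore call a probability *negligible* if it is uniformly $o(1/(n\ln n))$. An event of negligible probability w.h.p. occurs for no stable matching. In bounding such a probability, we may assume any property of $(x,y)$ already shown to hold w.h.p. for all stable matchings.

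**Lemma 3.** *Fix $B\subseteq M$ with $|B|\ge\ln^{3/2}n$. W.h.p. every stable matching satisfies:*

- *(a) $s,t\ge(1-o(1))\ln n$ and $st\sim n$;*
- *(b) $\max_m x_m\le4\ln n/t$ and $\max_w y_w\le4\ln n/s$;*
- *(c) $s_B\sim|B|/t$;*
- *(d) $r_M\sim s$ and $r_W\sim t$, and the men of $B$ have total rank $(1+o(1))|B|s$.*

Apply (c) to $H$, enlarged to $\lceil\ln^{3/2}n\rceil$ men if necessary. This shows that w.h.p. every stable matching satisfies
$$s_H\le(1+o(1))\,h/t+O(\sqrt{\ln n}).\tag{2}$$

**Lemma 4.** *W.h.p., whenever eliminating a rotation with $k$ men turns a stable matching $\mu$ into $\mu'$:*

- *(a) $t(\mu')\sim t(\mu)$;*
- *(b) if $h\le n^{1/3}$, the rotation contains a strategic man;*
- *(c) if $s(\mu')\le\ln^2n$, then $t(\mu)-t(\mu')\ge kn^{-3/5}$.*

**Lemma 5.** *Fix $B\subseteq M$, a woman $z$ and a constant $c>0$. Run DA with truthful men, where the women may truncate their lists in a way that depends only on $Y$. The probability that the men of $B$ make at least $cn\ln n$ proposals, at most one of them to $z$, is $O(n^{-c}\ln n)$.*

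### 4.2 A Limit on the Women's Gain

Lemma 5 concerns a single run of DA, and it is too weak for a union bound over all stable matchings. We instead compare every relevant stable matching with one of a *constant* number of runs.

**Proposition 4.** *Fix $B\subseteq M$ and $\varepsilon\in(0,1)$. W.h.p., in every stable matching with $r_W\le(1-\varepsilon)|B|/\ln n$, every woman is envied by a man of $B$.*

*Proof.* If $|B|<\ln^{3/2}n$, then w.h.p. there is no such matching, by Lemma 3. Otherwise, put
$$\tau=(1-\varepsilon/2)|B|/n,\qquad J=\lceil4/\varepsilon\rceil.$$
Split $W$ into fixed groups $W_1,\dots,W_J$, each of size at least $\lfloor n/J\rfloor$. A matching *satisfies* group $j$ if $y_w\le\tau$ for all $w\in W_j$. Two statements hold w.h.p.

First, every stable matching with $s\tau\ge(1+\varepsilon/2)\ln n$ satisfies some group. Under the exponential law, the probability that every group has a woman with $y_w>\tau$ is at most $(ne^{-(s-1)\tau})^J=O(n^{-2})$, which is negligible.

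Second, no stable matching with $s\tau\le(1-\varepsilon/4)\ln n$ satisfies a group. The corresponding probability is at most $J(1-e^{-s\tau})^{\lfloor n/J\rfloor}\le J\exp(-n^{\varepsilon/4}/(2J))$, which is also negligible.

For each $j$, let $\nu_j$ be the outcome of DA when the women of $W_j$ reject every man with $Y_{mw}>\tau$. Apply Lemma 5 with $c=1+\varepsilon/4$ to the $J$ runs and the $n$ women. W.h.p., in each of these runs in which $B$ makes at least $cn\ln n$ proposals, every woman receives at least two of them.

Now let $\mu$ be stable with $r_W\le(1-\varepsilon)|B|/\ln n$. By Lemma 3,
$$s(\mu)\tau\ge(1-o(1))\frac{1-\varepsilon/2}{1-\varepsilon}\ln n\ge(1+\varepsilon/2)\ln n.$$
So $\mu$ satisfies some group $j$, and it is stable in the $j$th truncated market. By men-optimality, all men weakly prefer $\nu_j$ to $\mu$. Hence $\nu_j$ gives every woman an acceptable partner. It follows that $\nu_j$ is stable in the true market and satisfies group $j$.

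Consequently $s(\nu_j)\tau>(1-\varepsilon/4)\ln n$. The number of proposals that $B$ makes in run $j$ equals its total rank in $\nu_j$. By Lemma 3(d), this is at least
$$(1-o(1))\frac{1-\varepsilon/4}{1-\varepsilon/2}\,n\ln n\ge cn\ln n.$$
So every woman rejects a man of $B$ in run $j$. He envies her in $\nu_j$, and therefore also in $\mu$. ∎

Taking $B=M$ and using Proposition 2 and Lemmas 1 and 3, we obtain the following.

**Corollary 2.** *W.h.p., for every $P$ and every push-up dynamic, the final matching has $r_W\sim n/\ln n$ and $r_M\sim\ln n$.*

### 4.3 Existence of Backup Forests

**Proposition 5.** *Fix $\gamma\in(0,1)$ and suppose that $|A|\ge\gamma n$. W.h.p. every stable matching with $s_H\le(1-\gamma)\ln n$ has a backup forest. If also $h\ge\gamma n$, then w.h.p. every such matching has a strong one.*

*Proof.* Put $\eta=\ln^2n/n$.

*Step 1: extreme values.* We claim that w.h.p. every stable matching with $s_H\le\ln n$ satisfies
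$$\max_w y_w\le1-\eta\qquad\text{and}\qquad\max_{m\in H}x_m=o(1).\tag{3}$$

It suffices to prove the first bound for $\mu_M$. Let $N_w$ be the number of proposals to $w$ in the truthful run, and let $U$ be the number of women with $N_w=1$. By Lemma 3, the run w.h.p. has at least $\frac12n\ln n$ proposals. So Lemma 5 and Markov's inequality give $U\le n^{2/3}$ w.h.p. Condition on the men's lists, the run, and the order in which each woman ranks her proposers. Then $y_w$ is the minimum of $N_w$ independent uniform variables. The first bound therefore fails with conditional probability at most $\eta U+n\eta^2=o(1)$.

If $h\ge\ln^3n$, Lemma 3(c) gives $t\ge(1-o(1))\ln^2n$, and the second bound follows from Lemma 3(b).

If $h<\ln^3n$, let $S$ be the set of men with $x_m>1/\sqrt{\ln n}$ in $\mu_W$, and put $\theta=\exp(-\frac12\sqrt{\ln n})$. Under the exponential law with the sides exchanged, each $x_m$ exceeds $1/\sqrt{\ln n}$ with probability at most $\theta$. So a Chernoff bound and Lemma 2 give $|S|\le2\theta n$ w.h.p. By symmetry among the men, $S$ meets $H$ with probability at most $2\theta h+o(1)=o(1)$. Since $\mu_W$ is the men's worst stable matching, (3) follows.

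*Step 2: partial exposure.* Fix $\mu,x,y$ satisfying (3), the estimates of Lemma 3(a)–(c), and $s_H\le(1-\gamma)\ln n$. We show that under the conditional law a forest fails to exist with negligible probability.

Put $C=H$ for the first assertion and $C=M$ for the second. In both cases $s_C=O(\ln n)$; for $C=M$ this follows from $s\sim(n/h)s_H$. Say that $m$ is *close* to $w$ if $y_w<Y_{mw}\le y_w+\eta$. For each $m\in C$, reveal which women he envies, together with $Y_{mw}$ for those women.

Call $w$ *exceptional* if some man of $C$ both envies her and is close to her, and *ordinary* otherwise. For exceptional $w$, let $\beta(w)$ be her favorite among the men of $C$ who envy her.

Since $x_my_w=o(1)$, a given man $m$ envies $w$ and is close to her with probability at most $2\eta x_m$. So the expected number of cycles of $w\mapsto\mu(\beta(w))$ among the exceptional women is at most
$$\sum_{k\ge2}(2\eta s_C)^k=O(\ln^6n/n^2).$$
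This is negligible, and we assume that there is no such cycle. By Chernoff bounds, the following statements also fail with negligible probability.

- There are at most $\ln^4n$ exceptional women. Their expected number is at most $2n\eta s_C=O(\ln^3n)$.
- There are at least $n^{\gamma/2}$ *candidates*, meaning women who are matched to strategic men and envied by no honest man. By (1) and (3), each woman of $\mu(A)$ is independently a candidate with probability at least $\prod_{m\in H}(1-x_m)\ge n^{-1+\gamma-o(1)}$.
- If $C=M$, each agent belongs to at most $\ln^3n$ pairs $(m,w)$ in which $m$ envies $w$. The expected number is at most $nx_m=O(\ln^2n)$ for a man, and at most $s$ for a woman.

*Step 3: choosing the roots.* Let $V$ be the set of ordinary women matched to strategic men. If $C=H$, choose any candidate $z_1$ as the only root, and let $V_1=V$. She is ordinary, so $z_1\in V_1$.

If $C=M$, discard the candidates who are exceptional or are envied by the partner of an exceptional woman. This removes at most $\ln^4n+\ln^7n$ candidates. Each woman shares an envious man with at most $\ln^6n$ others. So we can choose two remaining candidates $z_1,z_2$ as roots, such that the sets $E_1,E_2$ of men who envy them are disjoint.

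The sets $\{z_1\}\cup\mu(E_2)$ and $\{z_2\}\cup\mu(E_1)$ are then disjoint subsets of $V$. Extend them to a partition $V_1,V_2$ of $V$ with both parts of size at least $\gamma n/3$.

*Step 4: connecting to the roots.* For ordinary $w$ and $v\in V\setminus\{w\}$, draw an arc $w\to v$ if $\mu(v)$ is close to $w$. Ignore the pairs whose $Y$-value has been revealed; this removes at most $\ln^3n$ possible arcs into or out of any vertex. The other arcs appear independently, each with probability at least $\eta$.

Consider a cut of $V_i$ whose smaller side has $k\ge1$ vertices. It has at least $k\gamma n/7$ possible arcs in each direction. So $V_i$ fails to be strongly connected with probability at most
$$\sum_{k\ge1}2n^k\exp(-k\gamma\ln^2n/7),$$
which is negligible. Likewise, except with negligible probability, every ordinary woman outside $V$ has an arc into $V$.

For $w\in V_i\setminus\{z_i\}$, set $\beta(w)=\mu(v)$, where $w\to v$ begins a shortest path to $z_i$ within $V_i$. For ordinary $w\notin V$, set $\beta(w)=\mu(v)$ for any arc $w\to v$.

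Each non-root woman $w$ now weakly prefers $\beta(w)$ to every man of $C$ who envies her. Exceptional women lead to ordinary women, and ordinary women lead to roots. So we have a backup forest. If $C=M$, a man who envies one root has the other as his own root and does not envy her. The forest is therefore strong. ∎

### 4.4 Welfare of Agents in an NE

*Proof of Theorem 2.* Part 1 follows from Lemma 1, Proposition 4 with $B=H$, and Lemma 3(a) and (d).

For parts 2 and 3, we split the values of $n$ into two cases. If $h\ge(1-\varepsilon/2)n$, then every $\rho$ in the interval is at least $(1-\varepsilon/2)n/\ln n$. By Corollary 2, the regret-free NE found by a push-up dynamic serves for all of them.

Otherwise $|A|\ge\varepsilon n/2$. Given $\rho$, put
$$\rho'=\max\{\rho,\ (1+\varepsilon/2)h/\ln n\}.$$
Then $\rho\le\rho'\le(1+\varepsilon/2)\rho$ and $\ln n\le\rho'\le n/\ln n$.

Along a sequence of eliminations from $\mu_M$ to $\mu_W$, the value $t$ falls from $(1+o(1))n/\ln n$ to $(1+o(1))\ln n$. By Lemma 4(a), some matching in this sequence has $t\sim\rho'$. Replace it by a saturated matching $\mu$ that agrees with it on $A$. This leaves $s_A$ unchanged, so Lemma 3(c) gives $t(\mu)\sim\rho'$.

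By (2), $s_H(\mu)\le(1-\varepsilon/4)\ln n$. Proposition 5 with $\gamma=\varepsilon/4$ and Theorem 1 show that $\mu$ is an NE outcome, and $r_W(\mu)\sim\rho'$. For part 3, use $\gamma=\min\{\varepsilon/4,\delta\}$ and a strong forest. ∎

*Proof of Theorem 3.* Let $h\le(1-\varepsilon)\ln^2n$. By (2) and Lemma 3(a), every stable matching has $s_H\le(1-\varepsilon/2)\ln n$, so it has a backup forest by Proposition 5. An unsaturated stable matching would expose a rotation consisting of honest men, which Lemma 4(b) excludes. Hence Theorem 1 applies to every stable matching.

Let $h\ge(1+\varepsilon)\ln^2n$. Since $r_W(\mu_W)\sim\ln n$, we have $r_W(\mu_W)\le(1-\varepsilon/3)h/\ln n$. Proposition 4 and Lemma 1 show that no profile yields $\mu_W$. ∎

## 5 Welfare under the Push-up Dynamics

Hosseini et al. (2025) measure gains and losses as changes of rank relative to $\mu_M$. In their simulations, the men lose more than the women gain, and the difference grows with $n$. In large markets the comparison is reversed.

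**Theorem 4** (Net Welfare). *In a random market, w.h.p., for every $P$ and every push-up dynamic, the women's total gain at the final matching is at least $n^{1/3}$ times the men's total loss.*

*Proof.* Let $\mu$ be the final matching. Reach it from $\mu_M$ by eliminating rotations, and let $N$ be the sum of their sizes. At most $N$ agents on each side change partners. By Corollary 2, $s\sim\ln n$ throughout this sequence. So Lemma 4(c) gives $t(\mu_M)-t(\mu)\ge Nn^{-3/5}$.

Put $u=n^{-2/3}$. By Chernoff bounds, w.h.p. for every woman $w$ and every integer $j$ with $[ju,(j+1)u)\subseteq[0,1]$, this interval contains at least $nu/2$ of the values $Y_{mw}$. A woman whose value $y_w$ falls by $\Delta$ therefore gains at least $n(\Delta-2u)/2$ ranks. So the women's total gain is at least
$$\tfrac12nN(n^{-3/5}-2u)\ge\tfrac14Nn^{2/5}.$$

By Lemma 3(b), every man has $x_m\le5\ln^2n/n$ in $\mu$. W.h.p. no man has more than $10\ln^2n$ values $X_{mw}$ this small. So the men's total loss is at most $10N\ln^2n$, and the claim follows. ∎

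## 6 Conclusion and Future Work

In a uniformly random balanced market, the number of honest men determines, to first order, the welfare range of the stable equilibria of the accomplice game. The push-up dynamics finds only one end of this range.

We proved that the whole range is attained by regret-free equilibria only when $h=0$ or $h=\Omega(n)$. Whether the threshold $\ln^2n$ survives this refinement is open. Our construction also does not say which equilibria natural response dynamics would select once men may push women down as well as up. Finally, when $P\ne A\times W$, unstable equilibria can exist, and their welfare range is unknown.

## A Omitted Material from Section 4

*Proof of Lemma 2.* Given $x$ and $y$, the matching $\mu$ is stable with probability
$$\prod_{(m,w):\,w\ne\mu(m)}(1-x_my_w)\le\prod_w e^{-y_w(s-x_{\mu(w)})}.\tag{4}$$
The density of $s$ is at most $s^{n-1}/(n-1)!$, and there are $n!$ matchings.

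For $s<2$, the right side of (4) is at most $e^{2-st}$. Integrating over $y\in[0,1]^W$ bounds the expected number of stable matchings with $s<2$ by
$$e^2n\int_0^2(1-e^{-s})^n\,\frac{ds}s\le2e^2n(1-e^{-2})^{n-1}=o(1).$$
The same bound holds for $t$.

For $s\ge2$, the right side of (4) is the density of the exponential law multiplied by
$$\prod_m(s-x_m)^{-1}\le s^{-n}e^{s/(s-1)}\le e^2s^{-n}.$$
Under either hypothesis of the lemma, the expected number in question is therefore at most
$$q\,n!\int_2^n e^2s^{-n}\frac{s^{n-1}}{(n-1)!}\,ds\le e^2qn\ln n.\qquad∎$$

*Proof of Lemma 3.* It suffices to prove each estimate with an arbitrary fixed relative error $\gamma\in(0,1)$, since $\gamma$ can then be allowed to tend to zero slowly. We use each argument also with the sides exchanged.

(a) If $2\le s\le(1-\gamma)\ln n$, the exponential law gives the event $y\in[0,1]^W$ probability at most $(1-e^{-s})^n\le\exp(-n^\gamma)$. This proves the lower bounds. All rates are now $(1+o(1))s$. The Chernoff bound for exponential variables then gives $|st/n-1|\le\gamma$, except with probability $e^{-\Omega(n)}$.

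(b) Some $y_w$ exceeds $4\ln n/s$ with probability at most $ne^{-4(s-1)\ln n/s}=n^{-3+o(1)}$.

(c) With the sides exchanged, $s_B$ is a sum of $|B|$ independent exponential variables with rates $(1+o(1))t$. The failure probability is $e^{-\Omega(|B|)}$, which is negligible.

(d) By (a) and (b), $t=o(n)$ and $x_my_w=o(1)$ uniformly. The total rank of $B$ is $|B|$ plus the number of pairs $(m,w)$ in which $m\in B$ envies $w$. Under the conditional law, this number is a sum of independent indicators. By (1) and (c), its mean is $(1+o(1))ns_B\sim|B|s$. Since $s\to\infty$, a Chernoff bound gives the estimate with negligible failure probability. Taking $B=M$ gives $r_M\sim s$, and symmetry gives $r_W\sim t$. ∎

*Proof of Lemma 4.* Fix a matching $\mu$ and a cyclic sequence of $k$ men, and let $\mu'$ be the resulting matching. Primes denote values in $\mu'$. By Lemma 3, we may restrict attention to $s'\ge4$.

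Suppose that $\mu$ is stable and the sequence is an exposed rotation. Then no pair outside $\mu\cup\mu'$ has both $X_{mw}<x'_m$ and $Y_{mw}<y_w$. Given the values on $\mu\cup\mu'$, this has probability at most $\prod_w e^{-\sigma_wy_w}$, where
$$\sigma_w=\sum_{m\notin\{\mu(w),\mu'(w)\}}x'_m\in[s'-2,\,s'],\qquad\sum_w(s'-\sigma_w)\le2s'.$$

For each of the $k$ women who move, write $y_w=y'_w+g_w$ with $g_w>0$. Integrating over $y'_w$ and $g_w$ gives at most $\sigma_w^{-2}$. Each other woman gives at most $\sigma_w^{-1}$. The product of these factors is at most
$$(s')^{-n-k}e^{4s'/(s'-2)}\le e^8(s')^{-n-k}.$$

For each man who moves, integrating over $x_m<x'_m$ gives a factor $x'_m$. By Dirichlet's integral, the remaining integral over $x'$ is at most $e^8\ln n/(n+k-1)!$. There are at most $n!^2/(n-k)!$ choices of the matching and the sequence. So the expected number of pairs of a stable matching and an exposed rotation of size $k$, with $s'\ge4$, is at most
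$$e^8n\ln n\prod_{i=1}^{k-1}\frac{n-i}{n+i}\le e^8n\ln n\;e^{-k(k-1)/(2n)}.\tag{5}$$

(a) By (5), w.h.p. every rotation has $k\le n^{2/3}$. Lemma 3 then gives $t(\mu)-t(\mu')\le4n^{2/3}\ln n/s(\mu)=o(t(\mu))$.

(b) At most a fraction $(h/n)^k\le n^{-2k/3}$ of the sequences lie within $H$. Multiplying (5) by this fraction and summing over $k\ge2$ gives $o(1)$.

(c) We have $t(\mu)-t(\mu')=\sum_wg_w$. The region $\sum_wg_w<kn^{-3/5}$ has volume $(kn^{-3/5})^k/k!\le(en^{-3/5})^k$. In the derivation of (5), the integral over the $g_w$ contributed a factor of at least $(s')^{-k}$. Restricting to this region and to $s'\le\ln^2n$ therefore multiplies the bound (5) by at most $(en^{-3/5}\ln^2n)^k$. The sum over $k\ge2$ is $o(1)$. ∎

*Proof of Lemma 5.* Condition on $Y$, always let the first available man propose, and reveal each man's list as he proposes. Call a proposal a *trial* if it is made by a man of $B$ who has not yet proposed to $z$. Given the past, a trial goes to $z$ with probability at least $1/n$.

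On the event in question, at most one man of $B$ proposes to $z$. So there are at least $\lceil cn\ln n\rceil-n$ trials, and at most one of them goes to $z$. The probability of this is at most
$$\Pr\big[\mathrm{Bin}(\lceil cn\ln n\rceil-n,\ 1/n)\le1\big]=O(n^{-c}\ln n).\qquad∎$$
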